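# A note on continuous solution arcs for Karush–Kuhn–Tucker systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Izmailov and Solodov gave a condition under which a directionally perturbed Karush–Kuhn–Tucker (KKT) system has an arc of solutions with a prescribed tangent, even if the multiplier is not unique. We determine how far this condition can be weakened when the arcs must be continuous, for sufficiently smooth systems with canonical perturbations. If every Lipschitz parameter arc with the given tangent admits a continuous primal arc with the prescribed tangent, then such primal arcs are necessarily unique. No constraint qualification or second-order condition is assumed. Lipschitz primal-dual arcs always exist exactly when certain determinants are nonzero and of one sign, and differentiable ones (along smooth parameter arcs) exactly under the original condition. We also prove a lower bound: unless the primal solution is locally unique, there is a Lipschitz parameter arc along which no continuous primal arc approaches it at the rate $o(\sqrt t)$. An example shows that this rate is sharp.

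**Key words:** KKT system, Directional perturbation, Solution arc, Nonunique multipliers, Complementary cones

**AMS subject classifications:** 90C31, 90C33

## 1. Introduction

Consider the *Karush–Kuhn–Tucker (KKT) system*

$$\Psi(\sigma,x,\mu)=0,\qquad \mu\ge0,\quad G(\sigma,x)\ge0,\quad\langle\mu,G(\sigma,x)\rangle=0\tag{1.1}$$

in the unknowns $(x,\mu)\in\mathbf R^n\times\mathbf R^m$, where $\Psi(\sigma,x,\mu)=\Phi(\sigma,x)-\left(\frac{\partial G}{\partial x}(\sigma,x)\right)^T\mu$. Throughout, the parameter $\sigma=(\sigma_0,\sigma_1,\sigma_2)\in\mathbf R^{s_0}\times\mathbf R^n\times\mathbf R^m$ includes the *canonical perturbations*:

$$\Phi(\sigma,x)=\Phi_0(\sigma_0,x)+\sigma_1,\qquad G(\sigma,x)=G_0(\sigma_0,x)+\sigma_2,\tag{1.2}$$

with $\Phi_0$ of class $C^2$ and $G_0$ of class $C^3$. The case $\Phi_0=\partial f/\partial x$ corresponds to an optimization problem with objective $f$, but this structure is not required. We denote the solution set of (1.1) by $KKT(\sigma)$ and fix a base solution $(\bar x,\bar\mu)\in KKT(\bar\sigma)$.

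Izmailov and Solodov [9] considered parameter values $\bar\sigma+td+\rho(t)$, $t\ge0$. They gave a condition ensuring that, for every $\rho(t)=o(t)$, there are solutions of the form $(\bar x+t\xi,\bar\mu+t\nu)+o(t)$. The condition allows the base multiplier to be nonunique. We ask how much it can be relaxed.

Two lines of research bear on this question. The first establishes *existence* without uniqueness. It includes degree-theoretic results [6], and Lipschitz and square-root estimates for nonunique multipliers and nonisolated solutions [8, 1]. Existence for every $\rho$ can indeed hold without the condition of [9]. However, solutions found for each $t$ separately need not form a continuous curve.

The second line shows that certain forms of stability force *uniqueness*, and it is the closest to our work. Dontchev and Rockafellar [5] proved that the Aubin property of a canonically perturbed variational inequality over a polyhedron is equivalent to Robinson's strong regularity [14]. In the affine case, lower semicontinuity around the base point suffices. Klatte and Kummer [10] derived uniqueness of multipliers from the Aubin property for conic constraints, and Ma and Sun [12] extended the equivalence to $C^2$-cone reducible sets. These hypotheses require *every* solution near the base one to survive perturbations. We assume only that each parameter arc issuing from $\bar\sigma$ carries *some* continuous solution arc with the required asymptotics. That arc may be chosen with knowledge of the whole perturbation, and nothing is assumed about other solutions.

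In Section 2, we state that this already forces uniqueness, even for a single direction $d$ and even if the multipliers are allowed to jump. Thus no improvement of the existence theorem of [9] can deliver continuous arcs without also delivering uniqueness. We also give a square-root lower bound, and exact conditions for Lipschitz and for differentiable arcs. Section 3 contains a covering lemma for complementary cones, Section 4 the proofs of the main results, and Section 5 the examples.

We use the following notation. Let $I=\{i\mid G_i(\bar\sigma,\bar x)=0\}$, $I_+=\{i\mid\bar\mu_i>0\}$, and

$$B=\frac{\partial G}{\partial x}(\bar\sigma,\bar x),\qquad H(\mu)=\frac{\partial\Psi}{\partial x}(\bar\sigma,\bar x,\mu).$$

An index set used as a subscript of a vector or of $B$ selects components or rows. The projector $\Pi_A$ in $\mathbf R^m$ sets the components outside $A$ to zero. We write $u^\pm=\max\{\pm u,0\}$ componentwise, $e^i$ for the coordinate vectors, and $1_C$ for the indicator function of $C$, equal to one on $C$ and zero elsewhere.

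## 2. Continuous solutions under directional perturbations

Fix a solution $(d,\xi,\nu)$ of the linearized system. With $\ell=G'(\bar\sigma,\bar x)(d,\xi)$, this means that

$$\begin{gathered}\frac{\partial\Psi}{\partial\sigma}(\bar\sigma,\bar x,\bar\mu)d+H(\bar\mu)\xi-B^T\nu=0,\\ \ell_{I_+}=0,\qquad\min\{\nu_i,\ell_i\}=0\ \ (i\in I\setminus I_+),\qquad\nu_i=0\ \ (i\notin I).\end{gathered}\tag{2.1}$$

Set $J=I_+\cup\{i\mid\nu_i>0\}$ and $E=\{i\in I\mid\ell_i=0\}$. For $J\subset A\subset E$, let

$$\Delta_A=\det\begin{pmatrix}H(\bar\mu)&-B_A^T\\B_A&0\end{pmatrix}.$$

The existence and uniqueness result [9, Corollary 2.1] assumes that

$$E=J,\qquad\Delta_J\ne0.\tag{2.2}$$

The existence result [9, Theorem 2.1] assumes Gollan's condition for a branch. That is, some $\Delta_A$ is nonzero, and the linearized equations with active set $A$ have, for the given $d$, a solution satisfying the inequalities of this branch strictly. Since $\Delta_A\ne0$, that solution is $(\xi,\nu)$ itself, so this hypothesis also reduces to (2.2).

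A *solution arc* along $\sigma(\cdot)$ is any choice of $(x(t),\mu(t))\in KKT(\sigma(t))$ for small $t>0$. Continuity and differentiability of solution arcs refer to small $t>0$. We call $\rho$ *admissible* if $\rho(t)=o(t)$ and $\rho$ is Lipschitz on some interval $[0,t_0]$ and of class $C^1$ on $(0,t_0]$.

**Theorem 2.1.** *For system (1.1), (1.2) and a solution $(d,\xi,\nu)$ of (2.1), the following are equivalent.*

*(a) For every admissible $\rho$, there is a solution arc along $\bar\sigma+td+\rho(t)$ such that $x(t)=\bar x+t\xi+o(t)$ and $x(\cdot)$ is continuous.*

*(b) For every $\rho(t)=o(t)$, there is a solution arc along $\bar\sigma+td+\rho(t)$ such that $x(t)=\bar x+t\xi+o(t)$, and any two such arcs have the same $x(t)$ for all small $t$.*

*The equivalence also holds when continuity in (a) and uniqueness in (b) refer to the pair $(x(\cdot),\mu(\cdot))$.*

If all Lipschitz parameter arcs are allowed, a much weaker estimate on $x(t)$ is enough.

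**Theorem 2.2.** *For system (1.1), (1.2), suppose that along every Lipschitz $\sigma(\cdot)$ with $\sigma(0)=\bar\sigma$ there is a solution arc such that $x(\cdot)$ is continuous and $x(t)=\bar x+o(\sqrt t)$. Then some neighborhood of $\bar x$ contains exactly one primal solution for each $\sigma$ close to $\bar\sigma$. If $\mu(\cdot)$ can always be chosen continuous as well, the associated multiplier is also unique.*

In particular, if the base multiplier is not unique, there is a Lipschitz parameter arc along which every continuous primal-dual solution arc, if there is any, satisfies

$$\limsup_{t\to0+}\|x(t)-\bar x\|/\sqrt t>0.$$

We now return to the solutions considered in [9]. A *remainder* for $\rho$ is a mapping $r(t)=o(t)$ such that $(\bar x+t\xi,\bar\mu+t\nu)+r(t)\in KKT(\bar\sigma+td+\rho(t))$ for small $t\ge0$.

**Corollary 2.1.** *In the setting of Theorem 2.1, the following statements hold.*

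*(a) Every admissible $\rho$ has a Lipschitz remainder if and only if all $\Delta_A$, $J\subset A\subset E$, are nonzero and of one sign.*

*(b) Every admissible $\rho$ has a remainder differentiable for small $t>0$ if and only if (2.2) holds.*

The sufficiency assertions follow from standard implicit function arguments [14, 9]. The new part is necessity. In particular, for differentiable arcs the hypothesis of [9] cannot be weakened for any canonically perturbed system of the stated smoothness.

## 3. Coverings by complementary cones

Let $M$ be a $k\times k$ matrix with columns $M^i$. For $S\subset\{1,\dots,k\}$, let $m_S$ be the corresponding principal minor ($m_\emptyset=1$). Let $K_S$ be the cone generated by $e^i$, $i\notin S$, and $-M^i$, $i\in S$.

By the theorem of Samelson, Thrall and Wesler [15] (see also [13]), if all $m_S$ are positive, then $u\mapsto u^+-Mu^-$ is a bijection of $\mathbf R^k$. The cones $K_S$ then have disjoint interiors. Applying this to $M+\varepsilon\,\mathrm{Id}$ and letting $\varepsilon\to0+$, we see that the interiors are disjoint whenever all $m_S\ge0$.

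Murty [13] studied when the family of *all* complementary cones covers space a constant number of times. We need to treat an arbitrary subfamily. Identity (3.1) below is a form of the exponential valuation of Lawrence, Khovanskii and Pukhlikov (see [3]), and we derive it directly.

**Lemma 3.1.** *Let numbers $a_S\ge0$, not all zero, be given for the sets $S$ with $m_S\neq0$, and let $\varphi=\sum a_S1_{K_S}$. Suppose that for each $i$ the function $\varphi$ is invariant, almost everywhere, under translations along $e^i$ or under translations along $M^i$.*

*Then all nonzero $m_S$ are positive and all $a_S$ are equal.*

*Proof.* We use induction on $k$. Suppose first that $M$ is irreducible, which includes the case $k=1$.

If a cone $K$ is generated by a basis $c^1,\dots,c^k$, then, in the sense of distributions, $\partial_{c^1}\cdots\partial_{c^k}1_K$ equals $|\det(c^1,\dots,c^k)|$ times the Dirac measure at zero. The operator $\prod_i\partial_{e^i}\partial_{-M^i}$ annihilates $\varphi$. Since the partial derivatives of the Dirac measure are linearly independent, we obtain the polynomial identity

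$$\sum_Sa_S|m_S|\prod_{i\in S}v_i\prod_{i\notin S}(-M^Tv)_i=0,\qquad v\in\mathbf R^k.\tag{3.1}$$

Define

$$P(\lambda)=\det(M+\operatorname{diag}\lambda)=\sum_Sm_S\prod_{i\notin S}\lambda_i,\qquad Q(\lambda)=\sum_Sa_S|m_S|\prod_{i\notin S}\lambda_i.$$

By (3.1), both polynomials vanish at $\lambda$ if the system $(M^T+\operatorname{diag}\lambda)v=0$ has a solution with no zero component.

Take $v_1=1$ and large $\lambda_2,\dots,\lambda_k$. Solve the last $k-1$ equations of this system by a Neumann series, and then choose $\lambda_1$ to satisfy the first equation. For $i\ge2$ this gives

$$v_i=\sum\prod_{j=1}^l\left(-M_{i_{j-1}i_j}/\lambda_{i_j}\right),$$

the sum being over the walks $1=i_0,i_1,\dots,i_l=i$ in the directed graph of $M$ that do not return to $1$. Such walks exist by irreducibility. The monomial of a shortest walk occurs only once, since the vertices of a shortest walk are ordered by their distance from $1$. Thus no $v_i$ vanishes identically.

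Consequently, for $(\lambda_2,\dots,\lambda_k)$ in a nonempty open set, $P$ and $Q$ have a common root $\lambda_1$. Both are affine in $\lambda_1$, so $P\partial_1Q-Q\partial_1P$ does not depend on $\lambda_1$ and must vanish identically. The same holds for every index, and therefore $Q/P$ is constant. Comparing coefficients gives $a_S|m_S|=a_\emptyset m_S$. This proves both assertions.

If $M$ is reducible, we may assume that $M=\begin{pmatrix}M'&0\\N&M''\end{pmatrix}$. The mapping $(q',q'')\mapsto(q',\tau q'')$, $\tau>0$, takes its cones to those of the matrix with $\tau N$ in place of $N$. The minors are unchanged, and the invariance hypothesis passes to the limit as $\tau\to0+$. We may therefore assume that $N=0$. Then $K_S=K_{S'}\times K_{S''}$ and $m_S=m_{S'}m_{S''}$.

For almost every $q'$, the function $\varphi(q',\cdot)$ either vanishes or satisfies the hypothesis for $M''$, and the latter happens on a set of positive measure. By induction, the principal minors of $M''$ are nonnegative. By symmetry, so are those of $M'$, and hence those of $M$.

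The cones of $M'$ now have disjoint interiors. So for almost every $q'\in K_{S'}$, the coefficients of $\varphi(q',\cdot)$ are $a_{S'\cup S''}$. By induction, they do not depend on $S''$. By symmetry, they do not depend on $S'$ either. $\square$

## 4. Uniqueness of perturbed solutions

We prove the two theorems together, taking $(d,\xi,\nu)=0$ for Theorem 2.2. We first show that the branches which can be continued along all generic polygonal lines cover parameter space a constant number of times. Lemma 3.1 then gives uniqueness for generic perturbations, and a degree argument extends it to all perturbations.

For $t>0$, $p\in\mathbf R^{s_0}$ and $y=(y',y'')\in\mathbf R^n\times\mathbf R^m$, write

$$\sigma=\bar\sigma+td+t(p,-y),\qquad x=\bar x+t(\xi+w).\tag{4.1}$$

Following Kojima [11], put $u=\mu-G(\sigma,x)$ and $z=(w,u)$. Then (1.1) becomes $F(z)=y$, where

$$F(z)=\frac1t\left(\Psi(\hat\sigma,x,u^+),\ G(\hat\sigma,x)-u^-\right),\qquad\hat\sigma=\bar\sigma+td+t(p,0).$$

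The dependence of $F$ on $(t,p)$ is suppressed. Let $\pi z=w$ for the primal assertions and $\pi z=z$ for the primal-dual ones. In both cases the solutions of $F(z)=y$ with a given $\pi z$ form a convex set, because sets of multipliers are convex.

A *$\delta$-path* is a polygonal line $\gamma:[0,1]\to\mathbf R^{n+m}$ of length at most $\delta$ with $\|\gamma(0)\|\le\delta$. We allow a single point, and also an infinite sequence of edges converging to $\gamma(1)$. A *lift* of $\gamma$ is a mapping $z(\cdot)$ such that $F(z(\theta))=\gamma(\theta)$ for all $\theta$ and $\pi z(\cdot)$ is continuous.

**Lemma 4.1.** *If (a) of Theorem 2.1 holds, then for every $c>0$ there is $\delta>0$ such that, for $0<t\le\delta$ and $\|p\|\le\delta$, every $\delta$-path has a lift with $\|w\|\le c$.*

*Under the hypothesis of Theorem 2.2, there is a function $R(t)=o(t^{-1/2})$ such that, for small $t$ and $\|p\|\le1$, every $1$-path has a lift with $\|w\|\le R(t)$.*

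*Proof.* A $\delta$-path has a $C^1$ parametrization with speed at most $3\delta$. Indeed, let $r_j$ be the fraction of its length remaining at the start of edge $j$. Spend time $\sqrt{r_j}-\sqrt{r_{j+1}}$ on that edge, with the profile $3\theta^2-2\theta^3$.

Suppose the first assertion fails. Then there are $\delta_j\to0$, pairs $(t_j,p_j)$ with $t_j,\|p_j\|\le\delta_j\le1$, and $\delta_j$-paths $\gamma_j$ without the required lifts. We may assume that $t_{j+1}\le t_j/4$. Define

$$\sigma(t_j+\theta\delta_jt_j)=\bar\sigma+t_jd+t_j(p_j,-\gamma_j(\theta)),\qquad\theta\in[0,1].$$

On these intervals $\rho(t)=\sigma(t)-\bar\sigma-td$ is $O(\delta_jt_j)$, and $\|\rho'\|\le\|d\|+3$. The gap below $t_j$ has length at least $t_j/2$. Interpolating linearly and rounding the corners within the gaps, we obtain an admissible $\rho$. The arc given by (a) satisfies $x(t)=\bar x+t_j\xi+o(t_j)$ on the $j$-th interval. It therefore gives the required lift for large $j$, a contradiction.

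With $\delta_j=1$, the same construction produces a Lipschitz $\sigma(\cdot)$. It shows that, for each $\varepsilon>0$, lifts with $\|w\|\le\varepsilon t^{-1/2}$ exist for all small $t$. This is the second assertion. $\square$

We next describe the linearized branches, for all base multipliers at once. Consider sets $A\subset E$ such that $B_A$ has full row rank and some multiplier $\mu^A$ associated with $(\bar\sigma,\bar x)$ vanishes outside $A$. This multiplier is then unique. Put

$$b^A=\frac{\partial\Psi}{\partial\sigma}(\bar\sigma,\bar x,\mu^A)d+H(\mu^A)\xi,\qquad N_A=\{\eta\mid\eta=\Pi_A\eta,\ \eta_i\ge0\text{ if }\mu_i^A=0\}.$$

Call $A$ a *basis* if $b^A=B^T\nu^A$ for some (necessarily unique) $\nu^A\in N_A$. For a basis, define

$$\begin{aligned}J^A&=\{i\mid\mu^A_i>0\text{ or }\nu_i^A>0\},\\ \Lambda_A(w,\eta)&=\left(H(\mu^A)w-B^T\Pi_A\eta,\ Bw+\eta-\Pi_A\eta\right),\\ O_A&=\{(w,\eta)\mid\eta_{A\setminus J^A}\ge0,\ \eta_{E\setminus A}\le0\},\qquad C_A=\Lambda_A(O_A).\end{aligned}\tag{4.2}$$

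Let $\mathcal B$ be the set of bases with $\Lambda_A$ nonsingular. Choose a finite union $X$ of hyperplanes through zero containing:

- the subspaces $\{y\mid y''_A\in\operatorname{im}B_A\}$ for all $A\subset E$ with $\operatorname{rank}B_A<|A|$;
- the cones $C_A$ for bases $A\notin\mathcal B$;
- the boundaries of the cones $C_A$, $A\in\mathcal B$.

Choose $c>0$ small enough for the following two properties. First, the constraints outside $E$ are strictly satisfied in (4.1) when $t,\|p\|,\|y\|,\|w\|\le c$. Second,

$$\operatorname{dist}(b^A,B^TN_A)>c(1+\|H(\mu^A)\|)\quad\text{whenever }b^A\notin B^TN_A.\tag{4.3}$$

For Theorem 2.1, set $R(t)=c$. For Theorem 2.2, take $R(t)\ge c$ from Lemma 4.1. In the latter case $E=I$ and all $b^A=0$.

Until the end of Lemma 4.5, we assume (a) of Theorem 2.1 or the hypothesis of Theorem 2.2, and all solutions and lifts are required to satisfy $\|w\|\le R(t)$. Fix $\delta\le\min\{1,c/2\}$ such that all $\delta$-paths have lifts when $t,\|p\|\le\delta$. Taylor's formula gives

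$$t^{-1}G_E(\sigma,x)=(Bw-y'')_E+O\left(\|p\|+t(1+\|w\|)^2\right),\tag{4.4}$$

and the error tends to zero with $(t,p)$. Lifting a constant path with $y''>0$, we obtain $\bar w$ such that $B_E\bar w>0$. Taking the inner product of $\Psi=0$ with $\bar w$ now bounds the multipliers. Thus, after decreasing $\delta$, the multipliers of all solutions with $t,\|p\|\le\delta$ and $\|y\|\le2\delta$ vanish outside $E$ and are uniformly bounded.

**Lemma 4.2.** *There is $\delta_1\in(0,\delta]$ with the following property. For $A\in\mathcal B$ and small $(t,p)$, there are continuous mappings $z_A$ on the ball $\|y\|\le\delta_1$, whose $w$-components converge uniformly to that of $\Lambda_A^{-1}y$ as $(t,p)\to0$, such that:*

*(a) On any given compact subset of this ball contained in $\operatorname{int}C_A$, and for small $(t,p)$, the point $z_A(y)$ is a solution with active set $A$.*

*(b) If $\hat y\notin X$ and $\|\hat y\|<\delta_1$, then for small $(t,p)$ and $y$ near $\hat y$, the solutions are exactly the points $z_A(y)$ with $\hat y\in C_A$.*

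*Proof.* Substitute $\mu=\mu^A+t(\nu^A+\Pi_A\eta)$ into the equations $t^{-1}\Psi=0$ and $t^{-1}G_A=0$. As $(t,p)\to0$, they converge, in $C^1$ on bounded sets, to the nonsingular linear system

$$H(\mu^A)w-B_A^T\eta_A=y',\qquad B_Aw=y''_A.$$

Hence they have a solution which is continuous in $y$ and converges uniformly to the linear one. For small $(t,p)$ there is no other solution in any prescribed bounded set. This solution defines $z_A$. Take $\delta_1$ so small that the linear solution satisfies $\|w\|<c$, and $|\eta_i|<\nu_i^A$ whenever $\nu_i^A>0$. Then (a) follows from (4.4) and the strict inequalities defining $\operatorname{int}O_A$.

For (b), take solutions corresponding to $(t_j,p_j)\to0$ and $y_j\to\hat y$. Along a subsequence they have a common active set $A\subset E$. By (4.4), $\hat y''_A\in\operatorname{im}B_A$, so $B_A$ has full row rank. Solving $\Psi=0$ for the multiplier shows that $\mu^A$ exists and that $\mu_j=\mu^A+O(t_j(1+\|w_j\|))$. The vectors $\nu_j=(\mu_j-\mu^A)/t_j$ lie in $N_A$. Since $tR(t)^2\to0$, Taylor's formula yields

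$$b^A+H(\mu^A)w_j-B^T\nu_j\to\hat y'.$$

By (4.3), or because $b^A=0$, the set $A$ is a basis.

Let $\eta_j$ equal $\nu_j-\nu^A$ on $A$, $-G(\sigma_j,x_j)/t_j$ on $E\setminus A$, and $\hat y''-Bw_j$ outside $E$. Then $(w_j,\eta_j)\in O_A$ and $\Lambda_A(w_j,\eta_j)\to\hat y$. The polyhedral cone $C_A$ is closed, so $\hat y\in C_A$, and therefore $A\in\mathcal B$. It follows that $(w_j,\eta_j)$ is bounded, and the solution equals $z_A(y_j)$ for large $j$. $\square$

For fixed $(t,p)$, call a segment in the ball $\|y\|\le2\delta$ *good* if two of its lifts have the same initial point exactly when they have the same final point.

**Lemma 4.3.** *For $t,\|p\|\le\delta$, the segment $[y,\tilde y]$ is good for almost every pair of points $y,\tilde y$ in this ball.*

*Proof.* Let

$$W=\{(\theta,z)\in[0,1]\times\mathbf R^{n+m}\mid F(z)=(1-\theta)y+\theta\tilde y\}.$$

The signs of the components of $u$ divide $\mathbf R^{n+m}$ into relatively open faces, and $F$ agrees with a $C^2$ mapping on the closure of each face $V$. The mapping $F(z)-(1-\theta)y-\theta\tilde y$ is a submersion with respect to $(y,\tilde y)$. By the parametric transversality theorem [7, Chapter 3], for almost every pair zero is a regular value of its restriction to each $\mathbf R\times V$. Class $C^2$ suffices because $\dim(\mathbf R\times V)\le n+m+1$. By Sard's theorem, we may also take $y$ and $\tilde y$ to be regular values of every $F|_V$.

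Then $W$ misses the faces of codimension two or more. At a point on a face of codimension one, exactly one half-curve of $W$ enters each of the two adjacent open faces. The points with $\theta\in\{0,1\}$ lie in open faces, and $F'$ is nonsingular there. Hence $W$ is a topological one-dimensional manifold with these points as its boundary, and each component contains at most two of them.

Given a lift $z(\cdot)$, the set $\{(\theta,z)\in W\mid\pi z=\pi z(\theta)\}$ is compact and has nonempty convex fibers over $[0,1]$. It is therefore connected. So the ends of a lift are the two boundary points of one component of $W$. $\square$

**Lemma 4.4.** *Every $y\notin X$ belongs to exactly one cone $C_A$, $A\in\mathcal B$. Moreover, the nonzero determinants $\Delta_A$, $J\subset A\subset E$, have one sign.*

*Proof.* Choose one point in each of the $l$ components of the complement of $X$. These components are cones, so we can take the points so small that Lemma 4.2 applies, and that every polygonal line with at most $l|\mathcal B|^2$ edges and vertices near them is a $\delta$-path. Fix a small $(t,p)$. Move the points slightly to $y_1,\dots,y_l$ so that all segments between them are good.

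The solutions over $y_a$ are indexed by $\mathcal B_a=\{A\in\mathcal B\mid y_a\in C_A\}$. Lifts of $[y_a,y_b]$ define an injective mapping $\phi_{ab}$ from a subset of $\mathcal B_a$ to $\mathcal B_b$. By Lemma 4.2(a) and convexity of $C_A$,

$$\phi_{ab}(A)=A\quad\text{for }A\in\mathcal B_a\cap\mathcal B_b.\tag{4.5}$$

Call a pair $(a,A)$, $A\in\mathcal B_a$, *viable* if the composition of these mappings along every walk starting at $a$ is defined at $A$. Each $\phi_{ab}$ maps viable pairs injectively to viable pairs. Hence their number $\kappa$ is the same for every $a$. By (4.5), viability depends only on $A$. We thus obtain a family $\mathcal S\subset\mathcal B$ such that

$$\sum_{A\in\mathcal S}1_{C_A}=\kappa\quad\text{outside }X.\tag{4.6}$$

Suppose that $\kappa=0$. Then every pair is lost along some walk with at most $l|\mathcal B|$ edges, since a shortest such walk repeats no pair. Follow all elements of $\mathcal B_1$ simultaneously, and append such walks to lose the survivors one at a time. This produces a $\delta$-path without a lift. Hence $\kappa\ge1$.

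Fix $A_0\in\mathcal B$, and denote its data by $\mu^0,\nu^0,J^0$. Let $D$ be the set of $y$ for which there is $\hat w$ such that $\hat g=B\hat w-y''$ satisfies $\hat g_E\ge0$ and $\hat g_{J^0}=0$. We claim that, for $A\in\mathcal B$ and $y\in\operatorname{int}C_A$,

$$y\in D\iff A\supset J^0.\tag{4.7}$$

Write $y=\Lambda_A(w,\eta)$ and $g=Bw-y''$. Then $g_A=0$ and $g_{E\setminus A}>0$, which gives the implication from right to left. For the converse we use linear programming duality, as in [9, Lemma 4.1]. Since $B^T(\mu^0-\mu^A)=0$ and $g-\hat g\in\operatorname{im}B$,

$$0=\langle\mu^0-\mu^A,g-\hat g\rangle=\langle\mu^0,g\rangle+\langle\mu^A,\hat g\rangle.$$

All summands are nonnegative. Thus $\mu^0$ vanishes outside $A$, and so $\mu^A=\mu^0$. Now $B^T(\nu^0-\nu^A)=0$, and in the same way $\langle\nu^0,g\rangle+\langle\nu^A,\hat g\rangle=0$. Negative components of $\nu^0$ and $\nu^A$ occur only where $\mu^0$ is positive, and there $g$ and $\hat g$ vanish. Again all summands are nonnegative, and $J^0\subset A$ follows.

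By (4.6) and (4.7),

$$\sum_{A\in\mathcal S,\ A\supset J^0}1_{C_A}=\kappa1_D\quad\text{outside }X.\tag{4.8}$$

The right-hand side is nonzero on $C_{A_0}$ and does not depend on $y'$.

For all $A$ with $J^0\subset A\subset E$, form $\Lambda_A$, $O_A$ and $C_A$ as in (4.2), using $\mu^0$ and $J^0$. The matrix is nonsingular exactly when $A\in\mathcal B$, and then these objects agree with the earlier ones. The matrices share all columns except those corresponding to $\eta_i$, $i\in E\setminus J^0$. Modulo the span of the common columns, $C_A$ is generated by one vector from each pair

$$(-B_i^T,0),\quad(0,-e^i),\qquad i\in E\setminus J^0,$$

the first being chosen when $i\in A$. Use the generators of $C_{A_0}$ as coordinate vectors in the quotient space, and call the other member of the $i$-th pair $-M^i$. Then $C_A$ becomes $K_S$, where $S$ is the symmetric difference of $A$ and $A_0$. The corresponding columns of $\Lambda_A$ are $(-B_i^T,0)$ and $(0,e^i)$, so

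$$\det\Lambda_A=m_S\det\Lambda_{A_0}.\tag{4.9}$$

The function (4.8) is invariant along the first vector of each pair, and Lemma 3.1 applies. (If $E=J^0$, there is only one cone and the conclusions are immediate.) Equality of the coefficients gives $A_0\in\mathcal S$. Nonnegativity of the minors gives disjoint interiors, and hence $\kappa=1$. As $A_0$ was arbitrary, $\mathcal S=\mathcal B$, and the first assertion follows from (4.6).

Finally, if $J\subset A_0\subset E$ and $\Delta_{A_0}\ne0$, then $A_0\in\mathcal B$ with data $\bar\mu,\nu,J$. For these data $\det\Lambda_A=\Delta_A$, so (4.9) gives the second assertion. $\square$

**Lemma 4.5.** *There is $\varepsilon_0>0$ such that, for $t,\|p\|,\|y\|\le\varepsilon_0$, any two solutions with $\|w\|\le\varepsilon_0$ have the same $\pi z$.*

*Proof.* We first show that there is $\Gamma\ge1$ with the following property. If $t,\|p\|\le\varepsilon\le\delta$, then any two points of

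$$U=\{z\mid\|w\|\le\varepsilon,\ \|F(z)\|\le\varepsilon\}$$

can be joined by a curve on which $\|F\|\le\Gamma\varepsilon$. By (4.4), points of $U$ satisfy $u_E^-=O(\varepsilon t)$. Shrinking $u_E^-$ to zero changes $F$ by $O(\varepsilon)$ and brings both points into the orthant where $u$ is nonnegative on $E$ and nonpositive elsewhere. There $F$ is affine in $u$. Since the multipliers are bounded, it is also Lipschitz in $w$, uniformly in $(t,p)$. It remains to move first $w$ and then $u$ along segments.

Let $\beta=\delta/4$, and fix $\varepsilon>0$ with $\Gamma\varepsilon<\beta/4$. Take a sufficiently small $\hat y\notin X$. By Lemmas 4.2 and 4.4, for all small $(t,p)$ each $y$ near $\hat y$ has exactly one solution, and it lies in $U$. Fix such a pair $(t,p)$.

Let $Y$ be the set of $y$ for which $[y,\tilde y]$ is good for almost every $\tilde y$. It has full measure in the ball $\|y\|\le2\delta$. Choose $y_*\in Y$ near $\hat y$, with solution $z_*$, and let $\Omega$ be the closed ball of radius $\beta$ about $y_*$. The set

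$$Y_*=\{y\in Y\cap\Omega\mid[y_*,y]\text{ is good}\}$$

has full measure in $\Omega$. For $y\in Y_*$, all lifts of $[y_*,y]$ end at one point, denoted $\omega(y)$.

Suppose that $y,\tilde y\in Y_*$ and $[y,\tilde y]$ is good. The triangle $y_*,y,\tilde y,y_*$ is a $\delta$-path, and its lift passes through $\omega(y)$ and $\omega(\tilde y)$. Therefore every lift of $[y,\tilde y]$ starting at $\omega(y)$ ends at $\omega(\tilde y)$.

We claim that $\pi\omega(y_j)$ converges whenever a sequence $y_j\in Y_*$ converges. Otherwise, by boundedness, we can pass to a subsequence for which it still diverges and $\sum_{j\ge1}\|y_{j+1}-y_j\|<\beta$. Choose $\tilde y_j\in Y_*$ within $2^{-j}\beta$ of $y_j$ so that $[y_j,\tilde y_j]$ and $[\tilde y_j,y_{j+1}]$ are good. Then $y_*,y_1,\tilde y_1,y_2,\dots$ is a $\delta$-path. Its lift passes through every $\omega(y_j)$, contradicting continuity of $\pi z(\cdot)$ at the endpoint.

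Hence $\pi\omega$ extends to a continuous mapping $\chi$ on $\Omega$. The multifunction

$$T(y)=\{z\mid F(z)=y,\ \pi z=\chi(y)\},\qquad y\in\Omega,$$

has a compact graph and nonempty convex values, and $T(y_*)=\{z_*\}$. By Cellina's approximate selection theorem [2, Section 1.12], there are continuous mappings $f_j:\Omega\to\mathbf R^{n+m}$ whose graphs lie within $1/j$ of the graph of $T$. In particular, $f_j(y_*)\to z_*$ and $F(f_j(y))\to y$ uniformly. Take $j$ so large that the latter error is less than $\beta/2$.

We now follow the usual proof of invariance of domain. For $\|v\|=\beta$ and $\theta\in[0,1]$,

$$f_j\left(y_*+\frac v{1+\theta}\right)-f_j\left(y_*-\frac{\theta v}{1+\theta}\right)\ne0,$$

because the two arguments are at distance $\beta$. For $\theta=1$ this mapping is odd in $v$, so it has odd degree by Borsuk's theorem [4, Section 4]. Thus $\deg(f_j,\operatorname{int}\Omega,f_j(y_*))\ne0$.

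For large $j$, any $z\in U$ can be joined to $z_*$, and then to $f_j(y_*)$, by a curve on which $\|F-y_*\|<\beta/2$. This curve misses $f_j(\partial\Omega)$. Hence the degree at $z$ is nonzero as well, and $z\in f_j(\Omega)$. Passing to the limit gives $z\in T(F(z))$. Therefore $\pi z=\chi(F(z))$ throughout $U$. $\square$

*Proof of Theorem 2.1.* Assume (a), and write $\rho(t)=t(p(t),-y(t))$. Existence in (b) follows from Lemma 4.1, applied to constant paths with arbitrarily small $c$. Uniqueness follows from Lemma 4.5.

Assume (b). Take $\rho(t)=(0,0,-t^{3/2}(1,\dots,1))$. By (4.4), there is $\bar w$ with $B_E\bar w>0$, so the multipliers along all arcs in (b) are bounded. Now let $\rho$ be admissible, and suppose that the relevant component of its arc is discontinuous at points $t_j\to0+$. Replace the value of the arc at each $t_j$ by a limit point of its values as $t\to t_j$, chosen so that this component changes. Since the graph of $KKT$ is closed, the result is another solution arc with $x(t)=\bar x+t\xi+o(t)$. This contradicts uniqueness. $\square$

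*Proof of Theorem 2.2.* For $\sigma\ne\bar\sigma$, apply Lemma 4.1 to a constant path with $t=\|\sigma-\bar\sigma\|$. It gives a primal solution within $tR(t)\to0$ of $\bar x$. Lemma 4.5 with $t=\varepsilon_0$ gives uniqueness for $\|\sigma-\bar\sigma\|\le\varepsilon_0^2$ and $\|x-\bar x\|\le\varepsilon_0^2$. $\square$

*Proof of Corollary 2.1.* For $J\subset A\subset E$, form $\Lambda_A$ and $O_A$ using $\bar\mu$ and $J$. For $h=(w,\eta)$ and $q\in\mathbf R^{s_0}$, now put

$$x=\bar x+t\xi+w,\qquad\mu=\bar\mu+t\nu+\Pi_A\eta,\qquad g=G(\bar\sigma,\bar x)+t\ell-(\eta-\Pi_A\eta),$$

$$\Theta_A(t,q,h)=(\Psi(\sigma,x,\mu),\ G(\sigma,x)-g),\qquad\sigma=\bar\sigma+td+(q,0,0).$$

The mapping $\Theta_A$ is of class $C^2$. By (2.1), at the origin it vanishes together with its $t$-derivative, and its $h$-derivative is $\Lambda_A$. If $h(t)\in O_A$ and $h(t)=o(t)$, then for small $t$ the pair $(x,\mu)$ solves the system with

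$$\rho(t)=\left(q(t),-\Theta_A(t,q(t),h(t))\right).\tag{4.10}$$

We first prove sufficiency. The mappings $\Theta_A$ and $\Lambda_A$ on the sets $O_A$ fit together into continuous mappings $\Theta$ and $\Lambda$. If all $\Delta_A$ are nonzero and of one sign, then (4.9) and [15] show that $\Lambda$ is a piecewise linear bijection, so its inverse is Lipschitz. Near the origin, $\Theta-\Lambda$ has an arbitrarily small Lipschitz constant in $h$. By the contraction principle, the equation $\Theta(t,q,h)=y$ has a Lipschitz solution $h(t,q,y)=O(t^2+\|q\|+\|y\|)$. Substituting $(q,-y)=\rho(t)$ gives a Lipschitz remainder. Under (2.2) there is only one piece, and the remainder is $C^1$ for $t>0$ by the implicit function theorem.

For necessity, note that either property of the remainders implies the primal-dual version of Theorem 2.1(a). Thus solution arcs with $x(t)=\bar x+t\xi+o(t)$ are unique, and the nonzero $\Delta_A$ have one sign by Lemma 4.4.

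(a) Suppose that $\Lambda_Ah^1=0$ with $h^1=(w^1,\eta^1)\ne0$. Then $(w^1,\Pi_A\eta^1)\ne0$ by (4.2). Choose $h^0$ with $h^0\pm h^1\in O_A$, and take

$$q=0,\qquad h(t)=t^2\left(h^0+\sin(t^{-3/2})h^1\right)$$

in (4.10). Along this curve $(\partial\Theta_A/\partial h)h^1=O(t)$. Hence $\rho'(t)=O(t^{1/2})$, and $\rho$ is admissible. Its only remainder is $(w(t),\Pi_A\eta(t))$, whose derivative is unbounded. So Lipschitz remainders can always exist only if no $\Delta_A$ vanishes.

(b) Suppose that $i\in E\setminus J$. Take $A=E$, $q=0$ and $h(t)=t^3\sin(1/t)(0,e^i)$. Then (4.10) defines an admissible $\rho$. By uniqueness, its solution arc has $\mu_i(t)=t^3\sin(1/t)$ whenever $t$ is small and $\sin(1/t)\ge0$. At the zeros of the sine, the nonnegative function $\mu_i$ therefore vanishes and has a nonzero one-sided derivative. It is not differentiable there. Thus $E=J$.

Finally, suppose that $\Delta_J=0$. Take $b\notin\operatorname{im}\Lambda_J$ and $\rho(t)=(0,-t^{3/2}b)$. Any remainder gives solutions with active set $J$, and hence $h(t)=o(t)$ such that

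$$t^{3/2}b=\Theta_J(t,0,h(t))=\Lambda_Jh(t)+O(t^2).$$

This is impossible for small $t$. $\square$

## 5. Some examples

In the three examples below, $\sigma_0$ is absent, $\Phi_0=f'$, $\bar\sigma=0$ and $\bar x=0$. The first shows that the conclusion of [9, Theorem 2.1] may hold while all solution arcs jump infinitely often along a $C^\infty$ perturbation.

**Example 5.1.** Let $f(x)=(x_1^2+x_2^2)/2+2x_1x_2+x_3$ and $G_0(x)=(x_1,x_2,x_3,x_3)$. Then $\bar x$ is the unique global minimizer, and its multipliers are $(0,0,\theta,1-\theta)$, $\theta\in[0,1]$. Take $\bar\mu=e^3$, $d=(0,e^4)$, $\xi=0$ and $\nu=0$, so that $J=\{3\}$ and $E=\{1,2,3\}$.

The quadratic part of $f$ is positive on $\mathbf R_+^2\setminus\{0\}$. Hence, for every $\rho(t)=o(t)$, global minimizers and their multipliers provide a remainder of order $O(\|\rho(t)\|)$. Now let

$$\rho(t)=((-a,-b,0),0),\qquad a=e^{-1/t}\cos^2(1/t),\quad b=e^{-1/t}\sin^2(1/t).$$

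The primal solutions have $x_3=0$, and $(x_1,x_2)$ is one of

$$(a,0)\ \text{ if }b\le2a,\qquad(0,b)\ \text{ if }a\le2b,\qquad\tfrac13(2b-a,2a-b)\ \text{ if }a/2\le b\le2a.$$

On an interval where $b/a$ increases from $0$ to $\infty$, a continuous solution must start on the first branch and stay there until $b=2a$. Beyond that point only the second branch exists, so the solution jumps. Such intervals accumulate at zero.

The next example separates the three levels of regularity in Section 2.

**Example 5.2.** Take $\bar\mu=0$, $(d,\xi,\nu)=0$ and $G_0(x)=x$.

For $f(x)=(x_1+x_2)^2/2+(x_1-x_2)^4/4$, the objective is strictly convex and grows superlinearly. The primal-dual solution is thus unique and continuous in $\sigma$. It is $O(\|\sigma\|)$, since the quadratic part is positive on $\mathbf R_+^2\setminus\{0\}$. However, $\Delta_\emptyset=0$. So every admissible $\rho$ has a continuous remainder, but not every one has a Lipschitz remainder.

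For $n=1$ and $f(x)=x^2/2$, we have $\Delta_\emptyset=\Delta_{\{1\}}=1$ and $E\neq J$. Lipschitz remainders always exist, but differentiable ones do not.

The last example shows that $o(\sqrt t)$ cannot be replaced by $O(\sqrt t)$ in Theorem 2.2.

**Example 5.3.** Let $m=0$ and $f(x)=x_1^3/3-x_1x_2^2$. Identifying $\mathbf R^2$ with $\mathbf C$, the system reads $(x_1-\mathrm ix_2)^2=-\sigma$. Given a Lipschitz $\sigma(\cdot)$ with $\sigma(0)=0$, choose a continuous square root on each maximal interval where $\sigma(t)\ne0$, and put $x(t)=0$ elsewhere. This is a continuous solution arc with $x(t)=O(\sqrt t)$. Yet every $\sigma\ne0$ has two solutions.

Assumption (1.2) cannot be omitted either. The scalar equation $x^2-\sigma^2=0$ has the two solution arcs $x(t)=\pm\sigma(t)$ along every parameter arc, each as regular as $\sigma(\cdot)$ itself.
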